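# Logarithmic Regret at the Cost of Online Gradient Descent, Without Hoffman's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton Step attains $O(d\log T)$ regret on curved losses however ill-conditioned the data are, and pays for this with a $d\times d$ matrix. Garber showed that on semi-adversarial data Online Gradient Descent also has logarithmic regret, but his bound scales with the inverse of a Hoffman constant, which can be arbitrarily small. We show that for smooth losses and unconstrained predictions, neither the matrix nor the constant is needed. If the features have a fixed unknown covariance and the responses are chosen by an oblivious adversary, a randomized algorithm with $O(d)$ memory and $O(d)$ time per round has expected regret $O(r\log T)$, where $r\le d$ is the effective dimension. This rate is optimal even with unlimited computation. If the adversary may also vary the covariance within a factor $\kappa$, the regret is $O_\kappa(r^{\sqrt\kappa}\log T)$ at nearly linear cost. The second result includes deterministic features. Neither bound depends on a smallest eigenvalue or on any other measure of conditioning.

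## 1 Introduction

*Online Gradient Descent* (OGD) [23] stores one vector and updates it in linear time. Its regret is $O(\sqrt T)$ on convex losses and $O(\log T)$ on strongly convex ones [8].

The losses of linear and logistic regression lie between these classes. They have the form $f_t(x)=g_t(C_tx)$, where $g_t$ is strongly convex and $C_t$ may have a single row. *Online Newton Step* (ONS) [8] attains $O(d\log T)$ regret on them, with quadratic memory and at least quadratic time per round. Later variants make its projections cheaper but keep the quadratic cost [14, 19]. Sketching [13] gives logarithmic regret on data of rank $r$ by storing about $r$ vectors.

Garber [6] showed that OGD itself has logarithmic regret over a polytope when the expected matrices $\mathbb E[C_t^\top C_t]$ are comparable to one another. His bound is inversely proportional to a Hoffman constant [11]. For a full-dimensional polytope this constant is at most the smallest nonzero eigenvalue of the covariance, so on ill-conditioned data the bound can exceed $\sqrt T$ even in dimension two. Memory lower bounds for related problems [3, 17] suggest that some such loss might be the price of discarding the matrix. This leaves the following question:

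> *On semi-adversarial data, can an algorithm as cheap as OGD have logarithmic regret that is independent of the conditioning?*

We answer yes for smooth losses, when the predictions are not confined to the comparator set. To our knowledge, at linear cost such a guarantee was previously available only for stochastic responses, as in the theorem of Bach and Moulines [2] on i.i.d. least squares.

The obstacle is delay. Stochastic gradient steps can approximate a Newton step in linear memory [1, 2], but on ill-conditioned data this takes a sizeable fraction of the horizon. An adversary can exploit the learner in the meantime. We do not shorten the delay; we earn back its cost. Running least-mean-squares on *random labels* produces a random direction whose covariance is comparable to the inverse Hessian. While the Newton step is pending, the learner follows recent gradients along this one direction. Any gradient sequence that makes the delay costly makes this one-dimensional bet profitable, and about $r$ Newton steps per doubling of time then suffice.

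A second obstacle appears when the covariance varies. Successive Newton steps then use different metrics, and the usual telescoping argument fails. We place each approximate Newton step between two fractional-order momentum filters, which leaves enough phase margin to absorb the mismatch.

Several ingredients come from earlier work. Sampling by regression on perturbed labels appears in [16], adding the iterates of two learners in [4], restarting from averages in [5, 9], and interleaving copies to handle delay in [20]. The phase argument follows the sector conditions of control theory [22]. The model of stochastic features and adversarial responses is studied in [12, 21].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. Time and memory are counted in real arithmetic operations and stored reals.

### 2.1 Convex optimization preliminaries

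Let $g:\mathbb R^m\to\mathbb R$ be $\alpha$-strongly convex and $\beta$-smooth, and put $D_g(y',y)=g(y')-g(y)-\nabla g(y)^\top(y'-y)$. Then [15, Section 2.1]

$$\tfrac\alpha2\|y'-y\|^2\le D_g(y',y)\le\tfrac\beta2\|y'-y\|^2,\qquad \|\nabla g(y')-\nabla g(y)\|^2\le2\beta D_g(y',y).\tag{1}$$

### 2.2 Online convex optimization preliminaries

In round $t$ the learner chooses $x_t\in\mathbb R^d$, then observes $(g_t,C_t)$ with $C_t\in\mathbb R^{m\times d}$, and pays $f_t(x_t)=g_t(C_tx_t)$. Its regret against $u$ is

$$\mathrm{regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

We write $H_t=C_t^\top C_t$ and $\Sigma_t=\mathbb EH_t$, and call $\Sigma_t$ the covariance. The features need not be centered.

**Definition 1.** Random matrices $C_1,C_2,\dots$ are *$(\Sigma,\kappa)$-consistent* if they are independent, $\|C_t\|\le1$, and $\kappa^{-1}\Sigma\preceq\Sigma_t\preceq\Sigma$ for all $t$.

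This implies $\Sigma\preceq\kappa I$. The parameter $\kappa\ge1$ measures variation over time. It is not a condition number: i.i.d. features have $\kappa=1$.

**Definition 2.** The *effective dimension* at scale $n$ is $d_n=\operatorname{tr}\big(n\Sigma(I+n\Sigma)^{-1}\big)$.

It is nondecreasing in $n$ and at most $\operatorname{rank}\Sigma$.

### 2.3 Two substitutes for the inverse Hessian

Fix an integer $n\ge1$ and a step size $\gamma\in(0,1]$, and put

$$\Lambda=\gamma^{-3},\qquad A=\Lambda I+n\Sigma,\qquad B=I+n\Sigma.$$

The matrices $A$ and $B$ appear only in the analysis. Both routines below read $(\Sigma,\kappa)$-consistent matrices one at a time and store a constant number of vectors.

The routine $\mathrm{Solve}(h)$ starts from $v_0'=0$, computes

$$v_j=\frac{nv'_{j-1}+\gamma h}{n+\gamma\Lambda},\qquad v_j'=v_j-\gamma H_jv_j\qquad(j=1,\dots,n),$$

and returns $\bar v=\frac1n\sum_jv_j$.

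**Lemma 1** (from gradient steps to a Newton step). *Fix $h\in\mathbb R^d$.*

*(a) With $\theta=\big((\frac{\kappa-1}{\kappa+1})^2+16\gamma\big)^{1/2}$, we have $\mathbb E\big\|\frac2{\kappa+1}\bar v-A^{-1}h\big\|_A^2\le\theta^2\|h\|_{A^{-1}}^2$.*

*(b) If $\kappa=\gamma=1$, then $\mathbb E\|\bar v\|_A^2\le4\|h\|_{A^{-1}}^2$ and $\mathbb E\bar v=Ph$, where $P\succeq\frac14A^{-1}$ is a symmetric matrix depending only on $\Sigma$ and $n$.*

*Proof.* Put $A_j=\Lambda I+n\Sigma_j$, so that $\kappa^{-1}A\preceq A_j\preceq A$. Define

$$a=\mathbb E\,h^\top\bar v,\qquad b=\frac1n\sum_jA_j\,\mathbb Ev_j,\qquad Q=\frac1n\sum_j\mathbb E\|v_j\|_{A_j}^2.$$

We have $v_j-v'_{j-1}=\frac\gamma n(h-\Lambda v_j)$ and $H_j^2\preceq H_j$. Hence

$$\|v_j\|^2\le\|v'_{j-1}\|^2+\tfrac{2\gamma}nv_j^\top(h-\Lambda v_j),\qquad\|v_j'\|^2\le\|v_j\|^2-\gamma(2-\gamma)v_j^\top H_jv_j.$$

Sum the recursion and these inequalities over $j$. Since $v_j$ is independent of $H_j$, taking expectations gives

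$$b=h-\gamma^{-1}\mathbb Ev_n',\qquad\gamma^{-1}\mathbb E\|v_n'\|^2+(2-\gamma)Q\le2a.\tag{2}$$

(a) By linearity assume $\|h\|_{A^{-1}}=1$. Cauchy–Schwarz, Jensen's inequality and (2) give

$$a^2\le\mathbb E\|\bar v\|_A^2\le\kappa Q\le2\kappa a.\tag{3}$$

So $a\le2\kappa$ and $Q\le4\kappa$. Using (2) again, $Q\le a+2\gamma\kappa$ and

$$\|b-h\|_{A^{-1}}^2\le\frac{2a}{\gamma\Lambda}\le4\kappa\gamma^2.$$

Thus $\|b\|_{A^{-1}}^2\ge1-4\gamma\sqrt\kappa\ge1-2\gamma(\kappa+1)$.

The matrix $M=A^{-1/2}A_jA^{-1/2}$ has spectrum in $[\kappa^{-1},1]$, so $\kappa M^2+I\preceq(\kappa+1)M$. Evaluate this at $A^{1/2}v_j$, average over $j$ and the randomness, and apply Jensen's inequality:

$$\kappa\|b\|_{A^{-1}}^2+\mathbb E\|\bar v\|_A^2\le(\kappa+1)Q.$$

It follows that $\mathbb E\|\bar v\|_A^2-(\kappa+1)a\le-\kappa+4\gamma\kappa(\kappa+1)$. Multiplying by $4/(\kappa+1)^2$ and adding $1$ proves (a).

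(b) The second moment bound follows from (3). The means of $v_j,v'_j$ obey the recursion with $\Sigma$ in place of $H_j$, so $\mathbb E\bar v=Ph$ with $P$ a polynomial in $\Sigma$. Let $h$ now be a unit eigenvector of $\Sigma$. Then $Ph=ah$ and $Ah=\lambda h$ for some $\lambda\ge1$. By (2), $a\ge0$ and

$$1=\lambda a+h^\top\mathbb Ev_n'\le\lambda a+\sqrt{2a}\le\lambda a+\sqrt{2\lambda a}.$$

This forces $\lambda a\ge1/4$. ∎

The routine $\mathrm{Probe}$ reads $l=\lfloor n/2\rfloor$ matrices. It draws independent uniform sign vectors $\xi_0\in\{\pm1\}^d$ and $\xi_1,\dots,\xi_l\in\{\pm1\}^m$, computes

$$y_0=\xi_0,\qquad y_j=y_{j-1}-C_j^\top(C_jy_{j-1}-\xi_j),$$

and returns $z=\frac1{l+1}\sum_{j=0}^ly_j$.

**Lemma 2** (from random labels to a Newton-shaped direction). *The matrix $Z=\mathbb Ezz^\top$ satisfies $B^{-1}\preceq Z\preceq12\kappa B^{-1}$. Moreover, for every $h$,*

$$\mathbb E\big[(h^\top z)^2\,\|z\|_\Sigma^2\big]\le432\kappa^2\,\frac{d_n}n\,\|h\|_{B^{-1}}^2.$$

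*Proof.* Put $\tilde h=h/(l+1)$. Define backwards $\psi_l=\tilde h$ and $\psi_{j-1}=(I-H_j)\psi_j+\tilde h$. Then

$$\psi_j^\top y_j=(\psi_{j-1}-\tilde h)^\top y_{j-1}+(C_j\psi_j)^\top\xi_j.$$

Summing this identity, and separately the recursion for $\psi_j$, gives

$$h^\top z=\psi_0^\top\xi_0+\sum_{j=1}^l(C_j\psi_j)^\top\xi_j,\qquad h=\psi_0+\sum_{j=1}^lH_j\psi_j.\tag{4}$$

Given the matrices, $h^\top z$ is therefore a Rademacher sum. Its variance is $W=\|\psi_0\|^2+\sum_{j\ge1}\|C_j\psi_j\|^2$ and its fourth moment is at most $3W^2$.

For the lower bound take $x=B^{-1}h$. The second identity in (4) gives

$$2h^\top x\le W+\|x\|^2+\sum_j\|C_jx\|^2.$$

The last two terms have total expectation at most $\|x\|_B^2=h^\top x$. Hence $h^\top Zh=\mathbb EW\ge\|h\|_{B^{-1}}^2$.

For the upper bounds put $Y=\sum_{j=0}^l|\tilde h^\top\psi_j|$. Since $(I-H_j)^2\preceq I-H_j$,

$$\|\psi_{j-1}\|^2\le\|\psi_{j-1}-\tilde h\|^2+2\tilde h^\top\psi_{j-1}\le\|\psi_j\|^2-\|C_j\psi_j\|^2+2\tilde h^\top\psi_{j-1}.$$

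Also $\|\psi_l\|^2\le2\tilde h^\top\psi_l$. Telescoping gives $W\le2Y$ and $\max_j\|\psi_j\|^2\le2Y$. By Cauchy–Schwarz and $n\le2(l+1)$,

$$Y^2\le\frac{\|h\|_{B^{-1}}^2}{l+1}\sum_{j=0}^l\|\psi_j\|_B^2\le\|h\|_{B^{-1}}^2\Big(2Y+2\sum_{j=0}^l\|\psi_j\|_\Sigma^2\Big).$$

For $j\ge1$ the vector $\psi_j$ is independent of $C_j$, and for $j=0$ we have $\Sigma\preceq\kappa I$. So the last sum has expectation at most $\kappa\mathbb EW\le2\kappa\mathbb EY$. This yields $\mathbb EY^2\le6\kappa\|h\|_{B^{-1}}^2\mathbb EY$, and therefore

$$(\mathbb EW^2)^{1/2}\le2(\mathbb EY^2)^{1/2}\le12\kappa\|h\|_{B^{-1}}^2.$$

We conclude that $Z\preceq12\kappa B^{-1}$ and $\mathbb E(h^\top z)^4\le432\kappa^2\|h\|_{B^{-1}}^4$ for all $h$.

Finally, write $\Sigma=\sum_ie_ie_i^\top$ and apply Cauchy–Schwarz to each $\mathbb E[(h^\top z)^2(e_i^\top z)^2]$. The last claim follows because $\sum_i\|e_i\|_{B^{-1}}^2=d_n/n$. ∎

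## 3 Informal Statement of Results and Examples

### 3.1 Logarithmic regret without a condition number

As in [6], an adversary fixes distributions $\mathcal D_1,\dots,\mathcal D_T$, and the pairs $(g_t,C_t)\sim\mathcal D_t$ are drawn independently. The function $g_t$ may depend on $C_t$ in an arbitrary way that changes every round. Suppose that the matrices are $(\Sigma,\kappa)$-consistent for an unknown $\Sigma$ of rank at most $r$.

For $\kappa=1$ we obtain regret $O(r\log T)$ while storing $O(1)$ vectors. For general $\kappa$ we obtain regret $O(r^q\log T)$ while storing $O(\log 2r)$ vectors, for any

$$q>q_\kappa:=\frac{\pi}{4\arctan(\kappa^{-1/2})}.$$

Here $q_1=1$ and $q_2<1.28$. Strict concavity of the arctangent gives $q_\kappa<\sqrt\kappa$ for all $\kappa>1$, so $q=\sqrt\kappa$ is always allowed.

### 3.2 Examples of relevant settings and loss functions

**Linear regression.** Let $f_t(x)=\frac12(a_t^\top x-b_t)^2$, with i.i.d. features $\|a_t\|\le1$ and responses $b_t=\phi_t(a_t)\in[-1,1]$ for arbitrary fixed functions $\phi_t$. The regret against the unit ball, and hence against the unit $\ell_1$ ball, is $O(r\log T)$.

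This is optimal for $T\ge r^3$, by a standard argument. Let $a_t$ be uniform on $r$ coordinate vectors, and let $b_t=\pm1$ have conditional mean $a_t^\top u$. Draw these $r$ coordinates of $u$ independently, with density proportional to $\cos^2(\pi\sqrt r\,u_i)$ on $|u_i|\le1/(2\sqrt r)$. The prior has Fisher information $4\pi^2r$ per coordinate, and each round adds at most $4/(3r)$. By the van Trees inequality [7], the mean squared error is at least the inverse of the total information. So every learner has expected regret at least

$$\frac12\sum_{t\le T}\Big(\frac{4t}{3r}+4\pi^2r\Big)^{-1}=\Omega\big(r\log(1+T/r^2)\big).$$

**Decaying spectra.** The rank can be replaced by the effective dimension. If in the previous example the $i$th eigenvalue of $\Sigma$ is at most $i^{-s}$, with $s>1$, then $d_n=O_s(n^{1/s})$. The regret is then $O_s(T^{1/(s+1)}\log T)$ in every dimension.

**Logistic regression.** For comparators of norm at most $D$, put $\alpha=e^{-D}/4$ and use

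$$g_t(y)=\log(1+e^{-b_ty})+\tfrac\alpha2\max\{|y|-D,0\}^2,\qquad b_t=\pm1.$$

This function is $\alpha$-strongly convex and $\frac12$-smooth. It dominates the logistic loss and equals it at the comparators. For $\kappa=1$ the logistic regret is therefore $O(e^Dr\log T)$.

### 3.3 Connection with Hoffman's constant and the Online Newton Step algorithm

For the linear regression example, the guarantees compare as follows. Here $\sigma$ is the Hoffman constant, and the cost of projections is omitted.

| Algorithm | Regret | Memory and time per round |
|---|---|---|
| OGD [23] | $\sqrt T$ | $d$ |
| OGD [6] | $(\operatorname{tr}\Sigma/\sigma)\log T$ | $d$ |
| ONS and variants [8, 14, 19] | $d\log T$ | at least $d^2$ |
| Sketched ONS [13] | $r\log T$ | $rd$ |
| This paper | $r\log T$ | $d$ |

For a full-dimensional polytope, $\operatorname{tr}\Sigma/\sigma\ge\operatorname{rank}\Sigma$. If the eigenvalues are $2^{-1},\dots,2^{-d}$, this ratio is at least $2^{d-1}$.

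Our result does not subsume the others. The bounds for ONS need no assumption on the features. The theorem of [6] keeps the iterates in the polytope and does not need smoothness. It also needs only a lower bound on each $\Sigma_t$ relative to their average, and its dependence on that bound is linear. Since our iterates are unconstrained, we do not cover portfolio selection.

## 4 Logarithmic Regret Without Hoffman's Constant

**Assumption 1.** The pairs $(g_t,C_t)$ are independent of one another and of the learner's random bits. Moreover:

1. each $g_t$ is $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^m$;
2. the matrices $C_t$ are $(\Sigma,\kappa)$-consistent;
3. the number $r\ge1$ satisfies $d_n\le r$ for all $n\le\max\{1,T/r\}$.

The third condition holds whenever $r\ge\operatorname{rank}\Sigma$. The learner knows $\alpha,\beta,\kappa,r$, but not $\Sigma$.

**Theorem 1** (Master Theorem). *Suppose Assumption 1 holds, and either (i) $\kappa=q=1$, or (ii) $q>q_\kappa$. Let $u\in\mathbb R^d$ satisfy $\|\nabla g_t(C_tu)\|\le G$ almost surely for all $t$. Then Algorithm 1 guarantees*

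$$\mathbb E\,\mathrm{regret}_T(u)\le c\Big(\frac{\beta r}\alpha\Big)^q\Big(\frac{G^2}\beta+\alpha\|u\|^2\Big)(1+\log_2T),$$

*where $c$ depends only on $\kappa$ and $q$. In case (i) this is $O\big(r(G^2/\alpha+\beta\|u\|^2)\log T\big)$.*

*Each round uses one gradient, $O(1)$ products with $C_t$ and $C_t^\top$, and $O(Jd+m)$ further operations. The algorithm stores $O(J)$ vectors. Here $J=1$ in case (i), and $J=O_{\kappa,q}(\log(2\beta r/\alpha))$ in case (ii).*

As in [6], the comparator is fixed. Appendix B shows that competing with the best point in hindsight in a convex set of radius $D$ costs the same order, plus $O(\alpha D^2\log d)$.

Case (ii) uses a filter built from the following standard approximation, proved in Appendix A.

**Lemma 3.** *Let $p\in(0,1)$, $\epsilon\in(0,\frac12]$ and $N\ge2$. There are $J=O_{p,\epsilon}(\log N)$ pairs of positive numbers $c_j,\lambda_j$ such that*

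$$\Big|\zeta^{p/2}\sum_{j=1}^J\frac{c_j}{\zeta+\lambda_j}-1\Big|\le\epsilon\qquad\text{whenever }\operatorname{Re}\zeta>0\text{ and }1/N\le|\zeta|\le3.$$

For a sequence of vectors $h_1,h_2,\dots$, define

$$(\mathcal Lh)_k=\sum_{j=1}^Jc_jy_k^{(j)},\qquad y_k^{(j)}=\frac{y_{k-1}^{(j)}+h_k}{1+1/N+\lambda_j},\qquad y_0^{(j)}=0.$$

Thus $\mathcal L$ is a weighted sum of $J$ momentum vectors.

**Parameters.** Put

$$\mu=\frac\alpha\kappa,\qquad\rho=\mu\Lambda,\qquad\nu=\frac1{432\kappa^2\beta r},\qquad N=\Big\lceil\Big(\frac{8c_0}{\mu\nu}\Big)^q\Big\rceil.$$

In case (i), take $\gamma=1$, $c_0=128$ and $\eta=16/(\mu N)$.

In case (ii), let $p=1/q\in(0,1)$. The condition $q>q_\kappa$ says that $\cos(p\pi/2)>\frac{\kappa-1}{\kappa+1}$. We can therefore choose $\gamma$ and $\epsilon$, depending only on $\kappa$ and $q$, so small that

$$\delta:=\cos(p\pi/2+2\arcsin\epsilon)-\theta>0,$$

with $\theta$ as in Lemma 1. Take $c_0=576/((1-p)\delta)$ and $\eta=c_0/(12\mu N^p)$.

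**Algorithm 1.** Epoch $e=0,1,\dots$ consists of $3N$ consecutive blocks of $n=2^e$ rounds. The blocks are dealt cyclically to three *tracks*. In each epoch, a track starts from the average $w_1$ of its $N$ base points in the previous epoch, with $w_1=0$ in epoch $0$. For $k=1,\dots,N$ it does the following.

1. Run Probe on the $\lfloor n/2\rfloor$ rounds just before its $k$th block, obtaining $z$.
2. Number the rounds of the block $t=1,\dots,n$, and set $s_1=0$. In round $t$, play $x_t$ and update:
$$x_t=w_k-\nu(z^\top s_t)z,\qquad\nabla_t=\nabla f_t(w_k),\qquad s_{t+1}=\tfrac n{n+1}(s_t+\nabla_t).$$
3. Set $S_k=\sum_t\nabla_t$ and $h_k=S_k+\rho w_k$.
4. If $k<N$, use the matrices of the immediately following block to compute the next base point:
   - in case (i), $w_{k+1}=w_k-\eta\,\mathrm{Solve}(h_k)$;
   - in case (ii), $o_k=\frac2{\kappa+1}\mathrm{Solve}((\mathcal Lh)_k)$ and $w_{k+1}=w_1-\eta(\mathcal Lo)_k$.

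In any round one track plays, at most one solves, and at most one probes. This gives the stated time and memory.

Gradients are taken at base points, so the base points do not depend on the probes. The base point of a block depends only on data at least two blocks earlier. Its probe depends only on the preceding block and on fresh signs. Hence **the base point, the probe and the data of a block are mutually independent**. All vectors computed by the algorithm are bounded random variables, since $\|\nabla f_t(w)\|\le G+\beta\|w-u\|$.

The proof of the theorem needs two more lemmas. In both, we fix a track and an epoch with $d_n\le r$. For the $k$th block put

$$\Delta_k=\sum_tD_{g_t}(C_tu,C_tw_k).$$

**Lemma 4** (the bet earns the squared block gradient). *In the $k$th block,*

$$\mathbb E\sum_t\big(f_t(x_t)-f_t(w_k)\big)\le-\frac\nu4\mathbb E\|S_k\|_{B^{-1}}^2+\frac12\mathbb E\Delta_k+\frac{G^2}\beta.$$

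*Proof.* By smoothness,

$$f_t(x_t)-f_t(w_k)\le-\nu(z^\top s_t)(z^\top\nabla_t)+\tfrac{\beta\nu^2}2(z^\top s_t)^2\|C_tz\|^2.$$

The probe $z$ is independent of $(s_t,\nabla_t)$, and $C_t$ is independent of $(z,s_t)$. Lemma 2 and the choice of $\nu$ therefore give

$$\mathbb E\big[f_t(x_t)-f_t(w_k)\big]\le-\nu\,\mathbb E\,\nabla_t^\top Zs_t+\frac\nu{2n}\mathbb E\|s_t\|_Z^2.\tag{5}$$

Put $V=\frac1n\sum_{t=2}^{n+1}\|s_t\|_Z^2$. Take squared $Z$-norms in $(1+\frac1n)s_{t+1}=s_t+\nabla_t$ and sum over $t$:

$$2\sum_t\nabla_t^\top Zs_t\ge\|s_{n+1}\|_Z^2+2V-\sum_t\|\nabla_t\|_Z^2.$$

Summing the recursion itself gives $S_k=s_{n+1}+\frac1n\sum_{t=2}^{n+1}s_t$, so $\|S_k\|_Z^2\le2(\|s_{n+1}\|_Z^2+V)$. The sum of (5) over the block is thus at most

$$-\frac\nu2\mathbb E\big[\|s_{n+1}\|_Z^2+V\big]+\frac\nu2\sum_t\mathbb E\|\nabla_t\|_Z^2\le-\frac\nu4\mathbb E\|S_k\|_{B^{-1}}^2+6\kappa\nu\sum_t\mathbb E\|\nabla_t\|_{B^{-1}}^2.$$

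Split $\nabla_t$ into $C_t^\top\nabla g_t(C_tu)$ and a remainder. By (1), $\|C_t\|\le1$ and $B\succeq I$,

$$\|\nabla_t\|_{B^{-1}}^2\le2G^2\operatorname{tr}(H_tB^{-1})+4\beta D_{g_t}(C_tu,C_tw_k).$$

So $\sum_t\mathbb E\|\nabla_t\|_{B^{-1}}^2\le2G^2r+4\beta\,\mathbb E\Delta_k$. The lemma follows since $12\kappa\nu r\le1/\beta$ and $24\kappa\nu\beta\le1/2$. ∎

**Lemma 5** (the base points lose a small multiple of the same quantity). *In both cases,*

$$\mathbb E\sum_{k=1}^Nh_k^\top(w_k-u)\le\frac{\mu N}8\mathbb E\|w_1-u\|_A^2+\frac{c_0}{\mu N^{1/q}}\sum_{k=1}^N\mathbb E\|h_k\|_{A^{-1}}^2.\tag{6}$$

*Proof.* Each call to Solve reads matrices that are independent of all earlier rounds, so Lemma 1 applies conditionally on those rounds.

*Case (i).* For the analysis only, define $w_{N+1}$ by one more call on fresh matrices. All calls in the epoch share the same matrix $P$, and $P^{-1}\preceq4A$. By Lemma 1(b),

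$$\mathbb E\|w_{k+1}-u\|_{P^{-1}}^2\le\mathbb E\|w_k-u\|_{P^{-1}}^2-2\eta\,\mathbb E\,h_k^\top(w_k-u)+16\eta^2\,\mathbb E\|h_k\|_{A^{-1}}^2.$$

Summing bounds the left side of (6) by $\frac2\eta\mathbb E\|w_1-u\|_A^2+8\eta\sum_k\mathbb E\|h_k\|_{A^{-1}}^2$. This equals the right side.

*Case (ii).* Multiply each $h_k$ by $A^{-1/2}$, and each of $w_k,o_k,u$ by $A^{1/2}$. These maps commute with $\mathcal L$ and make all norms Euclidean. Extend $h$ by zero outside $\{1,\dots,N\}$ and put $y=\mathcal Lh$. For sequences write $\|y\|_2^2=\sum_k\|y_k\|^2$.

Let $\varepsilon_k=o_k-y_k$ for $1\le k<N$, and $\varepsilon_k=0$ otherwise. Lemma 1(a) gives $\mathbb E\|\varepsilon\|_2^2\le\theta^2\,\mathbb E\|y\|_2^2$. For $1\le k\le N$,

$$w_k-w_1=-\eta\big(\mathcal L(\mathcal Lh+\varepsilon)\big)_{k-1}.$$

Write $\hat h(\omega)=\sum_kh_ke^{-ik\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. The filter $\mathcal L$ multiplies $\hat h$ by

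$$L=\sum_j\frac{c_j}{\zeta+\lambda_j},\qquad\zeta=\frac1N+1-e^{-i\omega}.$$

By Lemma 3,

$$\tfrac14|\zeta|^{-p}\le|L|^2\le4|\zeta|^{-p},\qquad|\arg L^2|\le p\pi/2+2\arcsin\epsilon.$$

Since $|1-e^{-i\omega}|\le|\zeta|\le3$, it follows that

$$\operatorname{Re}(e^{-i\omega}L^2)\ge(\theta+\delta)|L|^2-|\zeta||L|^2\ge(\theta+\delta)|L|^2-12.$$

Parseval's identity gives $\int|L|^2\|\hat h\|^2=\|y\|_2^2$, and with Cauchy–Schwarz it gives

$$\sum_kh_k^\top(w_k-w_1)\le-\eta\int\operatorname{Re}(e^{-i\omega}L^2)\|\hat h\|^2+\eta\|y\|_2\|\varepsilon\|_2.$$

Since $\mathbb E[\|y\|_2\|\varepsilon\|_2]\le\theta\,\mathbb E\|y\|_2^2$, we obtain

$$\mathbb E\sum_kh_k^\top(w_k-w_1)\le-\eta\delta\,\mathbb E\|y\|_2^2+12\eta\,\mathbb E\|h\|_2^2.\tag{7}$$

It remains to compare $w_1$ with $u$. The kernel $K(\omega)=\sum_{k=1}^Ne^{-ik\omega}$ satisfies $|K|\le\min\{N,\pi/|\omega|\}$ and $|K||\zeta|\le3$. Hence

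$$\int\frac{|K|^2}{|L|^2}\le12\int|K|^{2-p}\le12\int_0^1\min\{N,1/x\}^{2-p}\,dx\le\frac{24N^{1-p}}{1-p}.$$

As $\sum_kh_k=\int\hat h\,\overline K$, Cauchy–Schwarz gives $\|\sum_kh_k\|^2\le\frac{24N^{1-p}}{1-p}\|y\|_2^2$. Therefore

$$\sum_kh_k^\top(w_1-u)\le\frac{\mu N}8\|w_1-u\|^2+\frac2{\mu N}\Big\|\sum_kh_k\Big\|^2\le\frac{\mu N}8\|w_1-u\|^2+\eta\delta\|y\|_2^2.$$

Taking expectations and adding (7) proves (6). ∎

*Proof of Theorem 1.* We have $N\ge r$. If epoch $e\ge1$ begins by round $T$, then $3N(2^e-1)<T$, so $2^e\le T/r$. Thus $d_n\le r$ in every epoch that begins by round $T$, and there are at most $1+\log_2T$ such epochs.

We may assume that the last epoch is complete. Otherwise, append losses $\frac\alpha2\|C_t(x-u)\|^2$, with $C_t$ independent copies of $C_1$. They satisfy the hypotheses of the lemmas and cannot decrease the regret against $u$.

Fix a track and an epoch, and let $R$ be the expected regret in its $N$ blocks. By the definitions of $\Delta_k$ and $h_k$,

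$$\sum_t\big(f_t(w_k)-f_t(u)\big)=h_k^\top(w_k-u)-\Delta_k+\frac\rho2\big(\|u\|^2-\|w_k\|^2-\|w_k-u\|^2\big).\tag{8}$$

The choice of $N$ makes the last coefficient in (6) at most $\nu/8$. Since $A\succeq B$, $A\succeq\Lambda I$ and $\mu\nu\le1$,

$$\frac\nu8\|h_k\|_{A^{-1}}^2\le\frac\nu4\|S_k\|_{B^{-1}}^2+\frac\rho2\|w_k\|^2.$$

The first term on the right is cancelled by Lemma 4, and the second by (8). Combining (8) with Lemmas 4 and 5 therefore gives

$$R\le\frac{\mu N}8\mathbb E\|w_1-u\|_A^2-\frac12\sum_k\mathbb E\big[\Delta_k+\rho\|w_k-u\|^2\big]+N\Big(\frac\rho2\|u\|^2+\frac{G^2}\beta\Big).$$

By strong convexity and the independence of $w_k$ from its block, $\mathbb E\Delta_k\ge\frac{\mu n}2\mathbb E\|w_k-u\|_\Sigma^2$. The subtracted term is thus at least $\frac\mu4\sum_k\mathbb E\|w_k-u\|_A^2$.

The next epoch starts from $w^+=\frac1N\sum_kw_k$, and its matrix is $A^+=\Lambda I+2n\Sigma\preceq2A$. By Jensen's inequality,

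$$R\le\frac{\mu N}8\Big(\mathbb E\|w_1-u\|_A^2-\mathbb E\|w^+-u\|_{A^+}^2\Big)+N\Big(\frac\rho2\|u\|^2+\frac{G^2}\beta\Big).$$

This telescopes over the epochs. In epoch $0$ we have $\|w_1-u\|_A^2\le(\Lambda+\kappa)\|u\|^2$. Adding the three tracks,

$$\mathbb E\,\mathrm{regret}_T(u)\le3N\Big(\frac{G^2}\beta+\alpha\Lambda\|u\|^2\Big)(1+\log_2T).$$

Finally, $N=O_{\kappa,q}((\beta r/\alpha)^q)$, and $\Lambda$ depends only on $\kappa$ and $q$. ∎

### 4.1 Applications of Theorem 1

Here $\|C_t\|\le1$, the number $r$ bounds the rank, and $\alpha,\beta,G,\|u\|$ are treated as constants. The first two paragraphs cover the three data models of [6].

**Semi-adversarial data.** Let $C_t=\tilde C_t+N_t$, where the $\tilde C_t$ are arbitrary and the $N_t$ are i.i.d. with mean zero. Suppose that $\mathbb E[N_t^\top N_t]\succeq\alpha_2\tilde C_t^\top\tilde C_t$. Then Theorem 1 applies with $\kappa=1+1/\alpha_2$ and $\Sigma=\kappa\,\mathbb E[N_1^\top N_1]$. The noise may be arbitrarily ill-conditioned.

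**Deterministic or shifting stochastic data.** If $\Sigma_s\succeq\alpha_2\Sigma_t$ for all $s,t$, take $\Sigma=\Sigma_1/\alpha_2$ and $\kappa=\alpha_2^{-2}$. The regret is $O_{\alpha_2}(r^{1/\alpha_2}\log T)$.

**Arbitrary sequences with comparable windows.** Fix any sequence of losses and cut it into windows of $\tau$ rounds, where $\tau$ divides $T$. Suppose the average of $H_t$ over each window lies between $\kappa^{-1}\Sigma$ and $\Sigma$. Treat a window as a single round, with

$$C=\tau^{-1/2}[C_1;\dots;C_\tau],\qquad g(y_1,\dots,y_\tau)=\frac1\tau\sum_ig_i(\sqrt\tau\,y_i).$$

This preserves $\alpha$, $\beta$ and $G$. All required products can be accumulated as the rounds arrive, so the memory is unchanged. The expected regret is $O_\kappa(\tau r^{\sqrt\kappa}\log T)$, with no stochastic assumption on the data.

The window condition involves only the features. When it holds, the responses may be chosen with knowledge of the entire feature sequence.

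## 5 Discussion

The constants have not been optimized, and we report no experiments. Three questions remain open here.

1. Can the iterates be kept in a given convex set at the same cost? Our bet needs room to move in both directions along $z$.
2. Can the adversary be allowed to see the predictions? These would reveal $z$.
3. Must the exponent of $r$ grow with $\kappa$? Appendix C shows that $q_\kappa$ is the exact limit of Lemma 5 for a natural class of update rules. That is not a lower bound for all low-memory algorithms.

## A Proof of Lemma 3

Put $s=p/2<1/2$. For $\operatorname{Re}\zeta>0$, Euler's beta integral gives

$$\zeta^{-s}=\int_{\mathbb R}\phi(x)\,dx,\qquad\phi(x)=\frac{\sin\pi s}\pi\cdot\frac{e^{(1-s)x}}{\zeta+e^x}.$$

Since $|\zeta+e^x|\ge\max\{|\zeta|,e^x\}$, we have

$$|\phi(x)|\le|\zeta|^{-s}e^{-s|x-\ln|\zeta||},\qquad|\phi'(x)|\le2|\phi(x)|.$$

Restricting the integral to $[-\ln N-R,\ \ln3+R]$ changes it by at most $2e^{-sR}|\zeta|^{-s}/s$. Replacing the restricted integral by a Riemann sum of mesh $\tau$ changes it by at most $\tau\int|\phi'|\le4\tau|\zeta|^{-s}/s$.

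Take $R=s^{-1}\ln(4/(s\epsilon))$ and the coarsest uniform mesh with $\tau\le s\epsilon/8$. The total error is at most $\epsilon|\zeta|^{-s}$. The sum has $O_{p,\epsilon}(\log N)$ terms of the required form, and its nodes and weights do not depend on $\zeta$. ∎

## B The Best Comparator in Hindsight

**Proposition 1.** *Suppose Assumption 1 holds. Let $\mathcal K$ be convex and compact, with $\|u\|\le D$ and $\|\nabla g_t(C_tu)\|\le G$ for all $u\in\mathcal K$. There is a fixed $u^*\in\mathcal K$ such that*

$$\mathbb E\max_{u\in\mathcal K}\mathrm{regret}_T(u)\le\mathbb E\,\mathrm{regret}_T(u^*)+\frac{rG^2}\alpha+2\alpha D^2\big(r+8\ln(dT)\big)+2GD.$$

*Proof.* Subtracting constants, assume $g_t(0)=0$. Let $u^*$ minimize $\sum_t\mathbb Ef_t$ over $\mathcal K$. Put

$$\xi=\sum_t\big(\nabla f_t(u^*)-\mathbb E\nabla f_t(u^*)\big),\quad H=\sum_tH_t,\quad\lambda=r+8\ln(dT),\quad M=\mathbb EH+\lambda I.$$

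By (1) and the first-order optimality of $u^*$, every $u\in\mathcal K$ satisfies

$$\sum_t\big(f_t(u^*)-f_t(u)\big)\le\xi^\top(u^*-u)-\frac\alpha2\|u^*-u\|_H^2.\tag{9}$$

We use the matrix Chernoff bound [18] in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $1/\lambda$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $de^{-\lambda/8}$. Apply it to the matrices $M^{-1/2}H_tM^{-1/2}$, together with $\lceil\lambda\rceil$ equal parts of $\lambda M^{-1}$. This gives $H+\lambda I\succeq M/2$ except with probability $1/T$.

On that event, the right side of (9) is at most $\|\xi\|_{M^{-1}}^2/\alpha+2\alpha\lambda D^2$. Off that event, the left side is at most $2TGD$. Finally, by independence,

$$\mathbb E\|\xi\|_{M^{-1}}^2\le G^2\operatorname{tr}\big(M^{-1}\mathbb EH\big)\le G^2d_{T/r}\le G^2r.\qquad∎$$

## C Sharpness of the Exponent in Lemma 5

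Let $\kappa>1$, $\theta_0=\frac{\kappa-1}{\kappa+1}$, $A=I$ and $d\ge N$. Consider rules of the following kind. At step $k$, the rule submits vectors $y\in\operatorname{span}(h_1,\dots,h_k)$ to an oracle, which answers within distance $\theta_0\|y\|$ of $y$. The rule then chooses $w_{k+1}-w_1$ in the span of all answers so far.

**Proposition 2.** *If such a rule satisfies an inequality of the form (6) for all sequences, oracles and comparators, then its last coefficient is $\Omega_\kappa\big(1/(\mu N^{1/q_\kappa})\big)$.*

*Proof.* We use the argument of Helson and Szegő [10]. Put $b=1-1/q_\kappa\in(0,1)$, so that $\sin(b\pi/2)=\theta_0$. The function $F(\omega)=(1-e^{i\omega})^{-b}$ is integrable, has no negative frequencies, and satisfies $|\arg F|\le b\pi/2$. Hence

$$\big||F|-\cos(b\pi/2)F\big|\le\theta_0|F|.$$

Let $h_k=e^{ik\omega}$ in $L^2(|F|\,d\omega)$, and embed their real span isometrically in $\mathbb R^d$. If $y\in\operatorname{span}(h_1,\dots,h_k)$ and $y'\in\operatorname{span}(h_{k+1},\dots,h_N)$, then $\int y'\bar yF=0$. Therefore $|\langle y,y'\rangle|\le\theta_0\|y\|\|y'\|$.

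The oracle may thus answer with $y$ minus its projection on the span of the future vectors. Then $\langle h_k,w_k-w_1\rangle=0$ for every $k$. Taking $u=w_1-\frac4{\mu N}\sum_kh_k$ shows that the coefficient is at least

$$\frac2{\mu N}\cdot\frac{\|\sum_kh_k\|^2}{\sum_k\|h_k\|^2}.$$

We have $\sum_k\|h_k\|^2=O_\kappa(N)$, and integrating over $|\omega|\le1/N$ gives $\|\sum_kh_k\|^2=\Omega(N^{1+b})$. The coefficient is therefore $\Omega_\kappa(N^{b-1}/\mu)$, as claimed. ∎
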